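\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\veps}{\varepsilon}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hT}{\widehat{\theta}_n}
\newcommand{\wt}{\widetilde}
\newcommand{\fm}{\mathfrak{m}}
\renewcommand{\leq}{\leqslant}
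\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Minimax goodness-of-fit for autoregressive processes]
{On the exact detection boundary of goodness-of-fit tests for the noise of autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much power is lost when the density of the noise of an autoregressive process is tested without knowing the coefficients. The order is arbitrary, and so is the mixture of stable, unit and explosive roots. Against Sobolev alternatives of smoothness $s>3/4$ nothing is lost: a Bickel-Rosenblatt statistic computed on the least-squares residuals reaches the exact minimax power of the i.i.d. problem, uniformly over all coefficient vectors. Nothing is lost either, at any smoothness, when the process is purely explosive. In contrast, for $s<3/4$ and $q\geq 1$ non-explosive roots, no test reaches even the i.i.d. rate. The separation rate becomes $(\sqrt{\ln n}/n)^{2s/(4s+1)}$, and we find the exact constant. It depends on the dynamics only through $q$, so that a unit root costs as much as a stable one although it is estimated much faster. The boundary is attained by maximizing the statistic over a confidence ellipsoid.
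\end{abstract}

\maketitle

\section{Introduction and Motivations}
\label{SecIntro}

The noise of a time series model is never observed, and hypotheses on its distribution are usually checked by applying to the residuals a test designed for i.i.d. data. Two questions follow. Does the test keep its level? And is it possible to detect the same departures as if the noise were observed? The first question has a large literature. For the $L^2$ statistic of Bickel and Rosenblatt \cite{BR73}, Lee and Na \cite{LeeNa02} gave a positive answer in 2002 for first-order autoregressions without a unit root, and Bachmann and Dette \cite{BD05} added the behavior under fixed alternatives. Lagnoux, Nguyen and Pro\"ia \cite{LNP19}, whose work is our starting point, treated stable and purely explosive processes of any order, as well as several unstable ones. They also observed on simulations that the power curves hardly depend on the roots and are close to those of i.i.d. data. For the residual empirical process, we refer to Lee and Wei \cite{LeeWei99} and to Engler and Nielsen \cite{EN09}.

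The second question concerns all possible tests, and minimax theory is the natural frame for it. With i.i.d. data, alternatives of smoothness $s$ can be detected down to the distance $n^{-2s/(4s+1)}$. This rate is due to Ingster and the exact asymptotic power to Ermakov \cite{Erm90,Erm94}, see also \cite{IS03,JN17}. A finite-dimensional nuisance parameter, estimable at rate $\sqrt n$ or faster, might be expected to have no effect on such a slow rate. The closest indication to the contrary that we know is due to Collier \cite{Col12}. He tests whether two signals in Gaussian white noise coincide up to an unknown shift, and his upper bound exceeds his lower bound by a logarithmic factor.

In this paper we answer the second question for autoregressions, with exact constants, for every configuration of roots and every $s\neq 3/4$. The answer comes from the comparison of two scales. An optimal test examines the sample at resolution $n^{-2/(4s+1)}$, whereas a non-explosive root leaves a typical residual uncertain by about $n^{-1/2}$. For $s<3/4$ the uncertainty exceeds the resolution. The departure from the null hypothesis is then visible only from a polynomially small part of the confidence region of the coefficients, and we prove that every test must pay for the search of that part.

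The minimax results are stated in Section \ref{SecMinimax} and the optimal tests in Section \ref{SecTest}. Appendix A contains estimates on the process and on the statistic, and Appendix B contains the proofs of the main results.

Let us introduce the model. We observe $X_1,\ldots,X_n$, where $X_t=0$ for $t\leq 0$ and
\begin{equation}
\label{AR}
X_t=\theta^T\Phi_{t-1}+\veps_t,\qquad \Phi_t=(X_t,\ldots,X_{t-p+1})^T .
\end{equation}
The order $p\geq1$ is known, $\theta\in\dR^p$ is unknown and $(\veps_t)$ is i.i.d. We have $\Phi_t=C_\theta\Phi_{t-1}+\veps_t\mathbf e$, where $\mathbf e=(1,0,\ldots,0)^T$ and $C_\theta$ is the companion matrix with first row $\theta^T$. The eigenvalues of $C_\theta$, counted with multiplicity, are called the \emph{roots}. A root $\lambda$ is \emph{explosive} if $|\lambda|>1$. The least-squares estimator is
\[
\hT=V_n^{-1}\sum_{t=1}^n\Phi_{t-1}X_t,\qquad V_n=\sum_{t=1}^n\Phi_{t-1}\Phi_{t-1}^T .
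\]
For $b\in\dC^p$, let $\psi_j=\psi_j(b)=b^TC_\theta^{\,j}\mathbf e$. Then $b^T\Phi_t=\sum_{j=0}^{t-1}\psi_j\,\veps_{t-j}$, and we define a norm and a real symmetric matrix $\Gamma_n$ by
\begin{equation}
\label{Norm}
|b|_\theta^2=b^*\Gamma_n b=\sum_{j=0}^{n-1}(n-1-j)\,|\psi_j|^2 .
\end{equation}
For a centered noise of variance $\sigma^2$, $\dE[V_n]=\sigma^2\Gamma_n$. The vectors $\mathbf e,\ldots,C_\theta^{p-1}\mathbf e$ form a basis. Hence $\Gamma_n$ is positive definite for $n>p$ and, for a fixed $\theta$, its smallest eigenvalue tends to infinity.

\medskip

\textbf{Notation.} The norm and scalar product of $L^2([0,1])$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $*$ is the periodic convolution. For $j\geq1$, let $e_j(v)=\sqrt2\cos(2\pi jv)$ and $e_{-j}(v)=\sqrt2\sin(2\pi jv)$. We set $g_j=\langle g,e_j\rangle$, and Fourier sums run over $j\neq0$. The variable $\cN$ is standard normal and $\dP(\cN>z_\alpha)=\alpha$.

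\section{The detection boundary}
\label{SecMinimax}

\subsection{Assumptions}

The following setting is kept throughout.

\begin{enumerate}
\item[(H0)] The density $f_0$ to be tested is positive, centered, and has a finite moment of some order $\nu>2$. It is differentiable and its score $\varphi=f_0'/f_0$ is Lipschitz, with constant $K$. Its distribution function is $F_0$.
\item[(H1)] The noise has density $f_g=(1+g\circ F_0)f_0$. For fixed $s,L,B>0$, the class $\cG(\rho)$ consists of the functions $g$ on $[0,1]$ such that $f_g$ is a centered probability density and
\[
g\leq B,\qquad \sum_j|j|^{2s}g_j^2\leq L^2,\qquad \|g\|\geq\rho .
\]
\item[(H2)] The point $\theta_0\in\dR^p$ is arbitrary and $q$ is the number of its non-explosive roots. The number $\eta>0$ is such that its other roots have modulus greater than $1+\eta$. The parameter set $\Theta_n$ is any set with $\Theta_n^{\rm loc}\subset\Theta_n\subset\Theta^{\rm glob}$ for large $n$, where
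\begin{align*}
\Theta_n^{\rm loc}&=\{\theta:\ |\theta-\theta_0|_{\theta_0}\leq1\},\\
\Theta^{\rm glob}&=\{\theta:\ \text{at least $p-q$ roots have modulus}\geq1+\eta\}.
\end{align*}
\end{enumerate}

Assumption (H0) covers the Gaussian and logistic densities, and the Student densities with more than two degrees of freedom. In (H1), $\|g\|^2=\int_\dR(f_g-f_0)^2/f_0$ is the discrepancy used in \cite{LNP19}, taken here on the whole line. In (H2), $\Theta_n^{\rm loc}$ shrinks to $\theta_0$ at the rate of estimation, whereas $\Theta^{\rm glob}$ is a fixed neighborhood of $\theta_0$, equal to $\dR^p$ when $q=p$. Lower bounds will be proved on the first set and upper bounds on the second.

Let $\dP_{\theta,g}$ be the law of the observations. We test $\cH_0$: ``$g=0$'' against $\cH_1$: ``$g\in\cG(\rho_n)$'' at a level $0<\alpha<1$. The minimax error of the second kind is
\[
\cR_n=\inf_{\Psi}\ \sup_{\theta\in\Theta_n}\ \sup_{g\in\cG(\rho_n)}\dE_{\theta,g}[1-\Psi],
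\]
where $\Psi$ runs over all randomized tests such that $\sup_{\theta\in\Theta_n}\dE_{\theta,0}[\Psi]\leq\alpha$. The radius is measured on Ermakov's scale, namely by the number $u_n>0$ such that
\begin{equation}
\label{Un}
u_n^2=A_{s,L}\,n^2\rho_n^{4+1/s},\qquad A_{s,L}=\frac{2s+1}{2\,(4s+1)^{1+1/(2s)}L^{1/s}} .
\end{equation}

\subsection{Asymptotic behaviors}

\begin{thm}[Smooth or purely explosive case]
\label{ThmFree}
Assume that $s>3/4$ or $q=0$. If $u_n\to u\in(0,\infty)$, then
\[
\lim_{n\to\infty}\cR_n=\dP(\cN\leq z_\alpha-u).
\]
The limit is the same for $\Theta_n=\{\theta_0\}$, that is, when the noise is observed.
\end{thm}
\begin{proof}
See Sections \ref{SecUpper} and \ref{SecLowFree}.
\end{proof}

\begin{thm}[Rough case]
\label{ThmRough}
Assume that $0<s<3/4$ and $q\geq1$, and let
\[
\tau^*=q\,\frac{3-4s}{4s+1}.
\]
If $u_n^2/\ln n\to\tau\in(0,\infty)$, then
\[
\lim_{n\to\infty}\cR_n=\begin{cases}1-\alpha&\text{if }\tau<\tau^*,\\ 0&\text{if }\tau>\tau^*.\end{cases}
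\]
\end{thm}
\begin{proof}
See Sections \ref{SecUpper} and \ref{SecLowRough}.
\end{proof}

\begin{rem}
In the rough case, the exact detection boundary is thus
\[
\rho_n^*=\left(\frac{q\,(3-4s)}{(4s+1)\,A_{s,L}}\ \frac{\ln n}{n^2}\right)^{s/(4s+1)}.
\]
For $0<\tau<\tau^*$, an observer of the noise can make both errors vanish (Lemma \ref{LemIID} and \eqref{Signal} below), while an observer of the process asymptotically does no better, in the worst case, than the trivial test. The proof shows that this remains true if the level is only required at the single point $\theta_0$.
\end{rem}

\begin{rem}
Neither the position nor the coincidence of the non-explosive roots has any effect on $\rho_n^*$. For a random walk the coefficient is known to within $n^{-1}$, but the regressor has size $\sqrt n$, so the residuals are as uncertain as in the stable case. The uncertainty on an explosive root affects only the last few residuals, which can be discarded.
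\end{rem}

\begin{rem}[Comparison with earlier results]
The works \cite{LeeNa02,BD05,LNP19} give limit laws for one statistic at a fixed $\theta$. For stable processes, \cite{LNP19} requires a bandwidth much larger than $n^{-1/4}$, which excludes the optimal resolution as soon as $s\leq7/4$. The transition at $s=3/4$ lies far outside this range. The weights, the least favorable prior on $g$ and the constant $A_{s,L}$ come from the i.i.d. theory \cite{Erm90,IS03}. The lower bound uses a truncated second moment in the manner of \cite{IS03,BI13}. Its new part is Lemma \ref{LemDecor}, which shows that the likelihood ratios at two extremely close values of $\theta$ are asymptotically uncorrelated, although the regressors are driven by the very noise under test. The penalty differs from Spokoiny's $\ln\ln n$ penalty for adaptation \cite{Spo96}, since $s$ and $L$ are known here.
\end{rem}

Some questions are not settled. At $s=3/4$ we only show that every $\tau>0$ is enough for detection, and we do not describe $\cR_n$ at $\tau=\tau^*$. We do not consider adaptation to $(s,L)$, nonzero initial values, or irregular densities $f_0$, under which $\theta$ may be estimable at a faster rate.

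\section{Optimal Bickel-Rosenblatt tests}
\label{SecTest}

Let $n'=n-\lceil n/\ln n\rceil$ and
\[
M=\left(\frac{(4s+1)L^2}{\rho_n^2}\right)^{1/(2s)},\qquad w_j=\big(1-(|j|/M)^{2s}\big)_+,\qquad W=\sum_jw_j^2 .
\]
For a candidate $b\in\dR^p$, consider the transformed residuals $U_t(b)=F_0(X_t-b^T\Phi_{t-1})$. Their density is estimated by
\[
\widehat f_{n,b}(v)=\frac1{n'}\sum_{t=1}^{n'}\mathbb K_M(v-U_t(b)),\qquad \mathbb K_M(v)=1+2\sum_{j\geq1}\sqrt{w_j}\cos(2\pi jv),
\]
where $\mathbb K_M$ is a periodic kernel of bandwidth $1/M$. The standardized Bickel-Rosenblatt statistic is
\begin{equation}
\label{Stat}
Z_n(b)=\frac{n'\|\widehat f_{n,b}-1\|^2-\sum_jw_j}{\sqrt{2W}}=d_n\sum_{1\leq k<t\leq n'}H\big(U_t(b)-U_k(b)\big),
\end{equation}
where $H(v)=2\sum_{j\geq1}w_j\cos(2\pi jv)$ and $d_n=\sqrt{2/W}/n'$. We also define its scanned version
\[
Z_n^*=\sup\big\{Z_n(b):\ (b-\hT)^TV_n(b-\hT)\leq\ln n\big\}.
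\]

\begin{prop}[Two goodness-of-fit tests]
\label{PropTests}
The following holds uniformly in $\theta\in\Theta^{\rm glob}$ and $g\in\cG(\rho_n)$.
\begin{enumerate}
\item[(i)] Under the hypotheses of Theorem \ref{ThmFree}, for every $z\in\dR$,
\begin{align*}
\dP_{\theta,0}(Z_n(\hT)>z)&=\dP(\cN>z)+o(1),\\
\dP_{\theta,g}(Z_n(\hT)\leq z)&\leq\dP(\cN\leq z-u)+o(1).
\end{align*}
\item[(ii)] If $s\leq3/4$, $u_n^2/\ln n\to\tau<\infty$ and $\tau^*<\tau_1<\tau$, then both errors of the test with critical region $\{Z_n^*>\sqrt{\tau_1\ln n}\}$ tend to zero.
\end{enumerate}
\end{prop}
\begin{proof}
See Section \ref{SecUpper}.
\end{proof}

Neither statistic depends on $\theta_0$, $\eta$ or $q$. The number $q$ only enters the critical value in (ii), and the choice $q=p$ is valid on the whole of $\dR^p$.

\appendix

\section{Intermediate results}

Uniform statements are proved along arbitrary sequences $(\theta_n,g_n)$, and the index is dropped. The letters $c,C$ denote positive constants that may change from line to line, and $\lesssim$ is an inequality up to such a constant. A sequence is \emph{polynomially small} if it is $O(n^{-c})$, and \emph{negligible} if it is $O(n^{-A})$ for all $A$. We write $\xi\prec x$ if $\dP(|\xi|>n^\epsilon x)$ is negligible for every $\epsilon>0$. This relation survives a maximum over polynomially many variables. The natural filtration is $(\cF_t)$.

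In all our statements, $M=n^{\mu+o(1)}$ with $\mu=2/(4s+1)\in(0,2)$, and $\tau^*/2=q(\mu-1/2)$. Thus $\rho_n$, $1/M$ and $\sqrt M/n$ are polynomially small. Riemann sums give
\begin{equation}
\label{Riemann}
\sum_jw_j\sim\frac{4sM}{2s+1},\qquad W\sim\frac{4s}{4s+1}\sum_jw_j,\qquad u_n\sim\frac{4s}{4s+1}\,\frac{n\rho_n^2}{\sqrt{2W}} .
\end{equation}
By (H0),
\begin{equation}
\label{Taylor}
|\ln f_0(x+\delta)-\ln f_0(x)-\delta\varphi(x)|\leq K\delta^2/2 .
\end{equation}
It follows that $\int e^{\delta\varphi}f_0\leq e^{K\delta^2/2}$. Hence the score is sub-Gaussian, $f_0'$ is integrable and $f_0$ is bounded. We also have $f_0(x+\delta)^2\leq e^{K\delta^2}f_0(x)f_0(x+2\delta)$. These facts imply, for $|\delta|\leq1$,
\begin{equation}
\label{Chi}
\int_\dR\frac{(f_0(x+\delta)-f_0(x))^2}{f_0(x)}\dd x\lesssim\delta^2,\qquad\int_\dR\frac{f_0'(x+\delta)^2}{f_0(x)}\dd x\lesssim1 .
\end{equation}

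We use three classical inequalities. First, if independent variables $\xi_j$ have densities bounded by $D$ and $\sum a_j^2=1$, then $\sum a_j\xi_j$ has a density bounded by $\sqrt2D$, see \cite{RV15}. Taking real or imaginary parts, we get for complex coefficients
\begin{equation}
\label{Ball}
\sup_{z\in\dC}\dP\Big(\big|z+\textstyle\sum_ja_j\veps_j\big|\leq x\big(\sum_j|a_j|^2\big)^{1/2}\Big)\lesssim x .
\end{equation}
Second, by Freedman's inequality \cite{Fre75}, a real martingale with bracket at most $v$ and increments bounded by $y$ ever exceeds $x$ with probability at most $\exp(-x^2/(2v+2xy))$. By stopping, the same holds up to a negligible term if the bracket and a predictable bound on the increments exceed $v$ and $y$ only with negligible probability. Third, Burkholder's inequality \cite{Bur88} states that $\dE\max_t\|N_t\|^k\leq C_k\,\dE(\sum_t\|N_t-N_{t-1}\|^2)^{k/2}$ for $k\geq2$ and any Hilbert-valued martingale started at $0$.

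\subsection{Uniform behavior of the process}

To a set of roots we associate the sum of the corresponding generalized eigenspaces of $C_\theta^T$, called its \emph{spectral subspace}. If $b$ lies in it, then for all $j$ and $m\geq1$ the sequence $(\psi_{j+im})_i$ satisfies the linear recurrence whose characteristic roots are the $m$-th powers of these roots.

\begin{lem}
\label{LemRec}
Let $b$ belong to the spectral subspace of a set of roots.
\begin{enumerate}
\item[(a)] If these roots satisfy $|\lambda|\leq1+A/n$, then for $p\leq m\leq n$,
\[
\sum_{0\leq j<n}|\psi_j|^2\leq C_{p,A}\,(n/m)^{2p}\sum_{0\leq j<m}|\psi_j|^2 .
\]
In particular, $|b|_\theta^2\asymp n\sum_{0\leq j<n}|\psi_j|^2$.
\item[(b)] Suppose that they satisfy $|\lambda|^{-m}\leq\omega$, with $\omega$ below a small constant depending on $p$. Extend $(\psi_j)$ to $j\in\mathbb Z$ by its recurrence, and let $P(J)=\sum_{-\infty<j<J}|\psi_j|^2$. Then, for all $J\in\mathbb Z$,
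\[
P(J)\leq C_p\,\omega^2\sum_{J\leq j<J+pm}|\psi_j|^2 .
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $k=\lfloor m/p\rfloor$ and $ik\leq n$. Write Newton's interpolation formula for $z^i$ at the nodes $\lambda^k$. The divided difference of order $l$ is a sum of $\binom il$ monomials in the nodes, each of modulus at most $e^A$. Hence $|\psi_{j+ik}|\leq C(i+1)^{p-1}\sum_{l<p}|\psi_{j+lk}|$. It remains to square and to sum over $j<k$ and $i\leq n/k$.

(b) The recurrence read backwards gives $|\psi_j|\leq C\omega\sum_{l=1}^p|\psi_{j+lm}|$. So $P(J)\leq C\omega^2P(J+pm)$, and the term $C\omega^2P(J)$ can be absorbed in the left-hand side.
\end{proof}

For a fixed $\theta$, the behavior of $V_n$ is classical \cite{LW83,CW88}. We need a version that is uniform in $\theta$.

\begin{prop}
\label{PropDesign}
Uniformly in $\theta\in\dR^p$ and in the centered noise densities bounded by $(1+B)f_0$, the matrix $\Gamma_n^{-1/2}V_n\Gamma_n^{-1/2}$, its inverse and the vector $\Gamma_n^{1/2}(\hT-\theta)$ are $O_\dP(1)$.
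\end{prop}
\begin{proof}
By taking traces, a random nonnegative Hermitian form whose expectation is at most $x|b|_\theta^2$ has a supremum $O_\dP(x)$ on the unit sphere of $|\cdot|_\theta$. We use this fact repeatedly, and it gives the first claim. Since $\dE|\Gamma_n^{-1/2}\sum_t\Phi_{t-1}\veps_t|^2=p\sigma^4$, the third claim follows from the second. Let
\[
\mathsf N(b)^2=\sum_{t<n}|b^T\Phi_t|^2,\qquad\mathsf N_1(b)^2=\sum_{t\leq n/2}|b^T\Phi_t|^2 .
\]
We must bound $\inf_b\mathsf N(b)/|b|_\theta$ from below in probability. Passing to a subsequence, we may assume that each $n(|\lambda|-1)$ either is bounded above or tends to $+\infty$. Let $\cU_0$ and $\cU_1$ be the spectral subspaces of these two groups of roots.

\emph{The subspace $\cU_0$.} Let $b\in\cU_0$ with $|b|_\theta=1$, $k=2p+1$ and $m=\lfloor n/(2k+2)\rfloor$. Lemma \ref{LemRec}(a) gives $\sum_{j<m}|\psi_j|^2\geq c/n$. If $\mathsf N_1(b)\leq x$, then at least half of the integers $t\in[m,2m)$ satisfy $|b^T\Phi_{t+im}|^2\leq2x^2/m$ for all $0\leq i<k$. For a given $t$ this has probability at most $(Cx)^k$, by \eqref{Ball} and successive conditioning. Thus $\dP(\mathsf N_1(b)\leq x)\lesssim x^k$. For $x\leq1\leq T$, the unit sphere of $\cU_0$ has an $x/(2T)$-net with at most $(CT/x)^{2p}$ points. On this sphere, therefore,
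\[
\dP(\inf\mathsf N_1<x/2)\leq\dP(\sup\mathsf N_1>T)+CT^{2p}x,
\]
and $\inf\mathsf N_1$ is bounded below in probability.

\emph{The subspace $\cU_1$.} Lemma \ref{LemRec}(b) applies with $m=\lfloor n/(4p)\rfloor$ and $\omega\to0$. It shows that $P(J)\leq P(J+pm)/2$ and that, uniformly in $b\in\cU_1$,
\begin{equation}
\label{Early}
nP(\lceil n/2\rceil)=o(|b|_\theta^2),\qquad\sum_{j<0}(n-1-j)|\psi_j|^2\lesssim nP(0)=o(|b|_\theta^2).
\end{equation}
Give $\cU_1$ the Hilbert norm $|b|_\circ^2=P(n)$. The inverse $F$ of $C_\theta^T$ on $\cU_1$ acts as $(\psi_j)\mapsto(\psi_{j-1})$, so it is a contraction. With adjoints taken for this norm, let
\[
R=\sum_{k\geq0}\veps_{k+1}F^k,\qquad Q=\sum_{k\geq0}(F^k)^*F^k .
\]
The sequence associated with $RFb$ is $t\mapsto\sum_{k\geq1}\veps_k\psi_{t-k}$. It differs from $b^T\Phi_t$ by the terms with $t-k<0$. By \eqref{Early}, uniformly in $b\in\cU_1$,
\begin{equation}
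\label{Expl}
\mathsf N(b)\geq|RFb|_\circ-o_\dP(1)|b|_\theta,\qquad\mathsf N_1(b)=o_\dP(1)|b|_\theta .
\end{equation}
Moreover, $|Q^{1/2}Fb|_\circ\geq|b|_\theta$. Hence $\mathsf N(b)/|b|_\theta$ is bounded below in probability on $\cU_1$ as soon as the smallest eigenvalue of $Q^{-1/2}R^*RQ^{-1/2}$ is. This matrix has expectation $\sigma^2I$, so it suffices to bound its determinant from below.

Let $z_1,z_2,\ldots$ be the eigenvalues of $F$, in increasing order of modulus. We have $\det R=\prod_i\sum_k\veps_{k+1}z_i^k$, and \eqref{Ball} shows that $|\det R|^2\prod_i(1-|z_i|)$ is bounded below in probability. Now take an orthonormal basis in which $F$ is upper triangular with diagonal $z_1,z_2,\ldots$, and let $l=\lceil\ln(3p)/(1-|z_i|)\rceil$. On the span of the first $i$ basis vectors, $F^l$ is a contraction whose eigenvalues have modulus at most $1/(3p)$. By the Cayley-Hamilton theorem, the norm of $F^{li}$ on this span is at most $(1+1/(3p))^i-1\leq1/2$. So $Q_{ii}\lesssim(1-|z_i|)^{-1}$, and Hadamard's inequality gives $\det Q\lesssim\prod_i(1-|z_i|)^{-1}$, as required.

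\emph{Conclusion.} With probability as close to one as we wish, there are constants $c,C$ such that, for all $b=b_0+b_1\in\cU_0\oplus\cU_1$,
\[
\mathsf N(b)\geq\mathsf N_1(b)\geq c|b_0|_\theta-o(1)|b_1|_\theta\qquad\text{and}\qquad\mathsf N(b)\geq c|b_1|_\theta-C|b_0|_\theta .
\]
Adding $2C/c$ times the first inequality to the second ends the proof.
\end{proof}

\subsection{Behavior of the statistic}

We use the martingale decomposition of the statistic, as Hall \cite{Hall84} did for i.i.d. data. Let $U_1,\ldots,U_{n'}$ be adapted variables in $[0,1]$. Assume that $U_t$ has conditional density $1+\gamma_t$ given $\cF_{t-1}$, and that
\begin{equation}
\label{Adapted}
\gamma_t\leq B_n,\qquad\sum_t\|\gamma_t\|\prec\beta,
\end{equation}
where $B_n=O(1)$ and $\beta\geq\sqrt n+\sqrt M$ are deterministic. Let $S_t=\sum_{k\leq t}H(\cdot-U_k)$. The statistic \eqref{Stat} built on these variables is
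\[
Z=d_n\sum_tS_{t-1}(U_t)=\cM+\cD,\qquad\cD=d_n\sum_t\langle S_{t-1},\gamma_t\rangle,
\]
where $\cM$ is the terminal value of a martingale. Note that $d_n\asymp1/(n\sqrt M)$ and $\|H\|^2=W\asymp M$. Let $\Pi$ be the orthogonal projection onto the span of the $e_j$ with $0<|j|\leq M$.

\begin{lem}
\label{LemMart}
Under \eqref{Adapted}, for any deterministic $\chi\in L^2([0,1])$ and uniformly in $t$,
\begin{gather}
\langle S_t,\chi\rangle-\sum_{k\leq t}\langle\gamma_k,H*\chi\rangle\prec(\sqrt n+\sqrt M)\,\|\Pi\chi\|,\label{Weak}\\
\|S_t\|\prec\sqrt{nM}+\beta,\qquad\|S_t\|_\infty\prec\sqrt M\beta .\label{Strong}
\end{gather}
If $\beta\prec\sqrt nM^{1/4}$, then $\|S_t\|^2-tW\prec n^{1-c}M$. If in addition $B_n\to0$, then for $0\leq x\leq\ln n$ and up to a negligible term,
\begin{equation}
\label{Tail}
\dP(\pm\cM>x)\leq\exp\big(-(1+o(1))\,x^2/2\big).
\end{equation}
\end{lem}
\begin{proof}
We have $\langle S_t,\chi\rangle=\sum_{k\leq t}(H*\chi)(U_k)$. The terms are bounded by $\sqrt W\|\Pi\chi\|$, have conditional mean $\langle\gamma_k,H*\chi\rangle$, and have conditional second moment at most $(1+B_n)\|\Pi\chi\|^2$. Freedman's inequality gives \eqref{Weak}. The compensator of $S_t$ is $\sum_{k\leq t}H*\gamma_k$, so Burkholder's inequality gives the first bound in \eqref{Strong}. For the second, apply \eqref{Weak} to $\chi=\sum_{|j|\leq M}e_j(v)e_j$, with $v$ in a grid of mesh $n^{-10}$.

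Next, $\|S_t\|^2-tW=2\sum_{k\leq t}(H*S_{k-1})(U_k)$. If $\beta\prec\sqrt nM^{1/4}$, the compensator of this sum is $\prec nM^{3/4}$, and its martingale part has bracket $\prec n^2M$ and increments $\prec\sqrt nM$. This proves the third claim. Finally, if $B_n\to0$, the bracket of $\cM$ is at most $(1+B_n)d_n^2\sum_t\|S_{t-1}\|^2=1+o(1)$ outside an event of negligible probability. Its increments are at most $2d_n\|S_{t-1}\|_\infty\prec\beta/n$, which is polynomially small. Freedman's inequality gives \eqref{Tail}.
\end{proof}

For a probability density $1+g$ on $[0,1]$, let
\[
\fm(g)=\frac{n'-1}{\sqrt{2W}}\sum_jw_jg_j^2,\qquad\Lambda=\frac{n\|g\|^2}{\sqrt M}.
\]
If $g\in\cG(\rho_n)$, then $\sum_jw_jg_j^2\geq\|g\|^2-L^2M^{-2s}\geq\frac{4s}{4s+1}\|g\|^2$. By \eqref{Riemann},
\begin{equation}
\label{Signal}
\fm(g)\geq(1+o(1))\,u_n\|g\|^2/\rho_n^2\asymp\Lambda .
\end{equation}

\begin{lem}
\label{LemIID}
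Let the $U_t$ be i.i.d. with density $1+g\leq1+B$. Then $\cD-\fm(g)\prec n^{-c}\sqrt\Lambda$ and $\dE[\cM^2]\lesssim1+\Lambda/\sqrt M$. If $\Lambda=O(1)$, then $Z-\fm(g)$ converges in distribution to $\cN$.
\end{lem}
\begin{proof}
The first claim follows from \eqref{Weak} with $\chi=g$, and the second from $\dE\|S_t\|^2\leq tW+t^2\|g\|^2$. Suppose that $\Lambda=O(1)$, so that $\|g\|\to0$ and we may take $\beta\asymp\sqrt nM^{1/4}$. The bracket of $\cM$ is
\[
d_n^2\sum_t\big(\|S_{t-1}\|^2+\langle S_{t-1}^2,g\rangle-\langle S_{t-1},g\rangle^2\big).
\]
By Lemma \ref{LemMart}, the first terms contribute $1+o_\dP(1)$ and the last ones $o_\dP(1)$. Moreover, $\dE\langle S_t^2,|g|\rangle\lesssim tW\|g\|+t^2\|g\|^2=o(nM)$. So the bracket tends to $1$ in probability. The increments have a predictable bound whose maximum is $o_\dP(1)$, which implies the conditional Lindeberg condition. The martingale central limit theorem \cite[Cor. 3.1]{HH80} applies.
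\end{proof}

For a sequence $\delta=(\delta_t)_{t\leq n'}$, let $Z[\delta]$ be the statistic built on $U_t=F_0(\veps_t-\delta_t)$. Fix $c_0>0$. We call $\delta$ \emph{admissible} if it is predictable and satisfies surely $\max_t|\delta_t|\leq n^{-c_0}$ and $\sum_t\delta_t^2\leq\ln^3n$.

\begin{lem}
\label{LemShift}
Let the noise have density $f_g$ with $g\leq B$, and let $\delta$ and $\wt\delta$ be admissible.
\begin{enumerate}
\item[(a)] If $g=0$ and $1\leq x\leq\ln n$, then $\dP(Z[\delta]>x)\leq\exp(-(1+o(1))x^2/2)$ up to a negligible term.
\item[(b)] If $\sum_t(\delta_t-\wt\delta_t)^2\leq n^{1-2c_0}/M^2$ surely, then $Z[\delta]-Z[\wt\delta]\prec n^{-c}(1+\Lambda)$.
\end{enumerate}
\end{lem}
\begin{proof}
We condition each $\veps_t$ on $|\varphi(\veps_t)|\leq\ln n$. As the score is sub-Gaussian, this changes all probabilities and $\|g\|$ by negligible amounts, and increases $\sup g$ by a negligible amount at most. We keep the notation $g$ and set $G=g\circ F_0$.

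For $|x|\leq n^{-c_0}$, the density $1+\gamma^x$ of $F_0(\veps_t-x)$ is given by
\[
1+\gamma^x(F_0(y))=\big(1+G(y+x)\big)\,f_0(y+x)/f_0(y).
\]
By \eqref{Taylor}, the ratio is $1+o(1)$ uniformly on $\{|\varphi(y+x)|\leq\ln n\}$, and its $L^2(f_0)$ norm on the complement is negligible. Together with \eqref{Chi}, this yields
\begin{equation}
\label{Gam1}
1+\gamma^x\leq(1+o(1))(1+\sup g),\qquad\|\gamma^x\|\lesssim|x|+\|g\|+1/n .
\end{equation}
For a unit vector $\chi$ in the range of $\Pi$, the derivative of $x\mapsto\langle\gamma^x,\chi\rangle$ is
\[
\int_\dR\chi(F_0(y))f_0'(y+x)\dd y-\int_\dR\chi'(F_0(y-x))f_0(y-x)G(y)f_0(y)\dd y .
\]
The Cauchy-Schwarz inequality, \eqref{Chi} and $\|\chi'\|\leq2\pi M$ then give
\begin{equation}
\label{Gam2}
\|\Pi(\gamma^x-\gamma^{\wt x})\|\lesssim(1+M\|g\|)\,|x-\wt x| .
\end{equation}
A tilde marks the quantities built on $\wt\delta$. By \eqref{Gam1}, both sequences satisfy \eqref{Adapted} with $\beta=\sqrt n+\sqrt M+n\|g\|$. We apply \eqref{Weak} to $\chi=\gamma^x$ and $\chi=\gamma^x-\gamma^{\wt x}$, with $x,\wt x$ in a grid of mesh $n^{-10}$. By \eqref{Gam2}, it extends to all $x,\wt x$ simultaneously, with an additive error $O(1/n)$. It may therefore be used with $\chi=\gamma_t$, $\wt\gamma_t$ or $\wt\gamma_t-\gamma_t$.

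In case (a) we obtain $\cD\prec d_n\beta^2$, which is polynomially small, and \eqref{Tail} concludes.

In case (b), let $\beta_1=\sqrt n+\sqrt M+n^{1-c_0}\|g\|$. By \eqref{Gam2} and the hypotheses on the shifts, $\sum_t\|\Pi(\wt\gamma_t-\gamma_t)\|\prec\beta_1$. Hence
\[
\wt\cD-\cD=d_n\sum_t\Big(\langle\wt S_{t-1}-S_{t-1},\wt\gamma_t\rangle+\langle S_{t-1},\wt\gamma_t-\gamma_t\rangle\Big)\prec d_n\beta\beta_1 .
\]
Since $\|H(\cdot-\wt U_t)-H(\cdot-U_t)\|\lesssim M^{3/2}|\delta_t-\wt\delta_t|$, Burkholder's inequality gives $\|\wt S_t-S_t\|\prec n^{-c_0}\sqrt{nM}+\beta_1$. Writing $S_{t-1}(\wt U_t)-S_{t-1}(U_t)$ as the integral of its derivative with respect to the shift, we get
\[
\dE\big[(\wt S_{t-1}(\wt U_t)-S_{t-1}(U_t))^2\,\big|\,\cF_{t-1}\big]\lesssim\|\wt S_{t-1}-S_{t-1}\|^2+M^2(\delta_t-\wt\delta_t)^2\|S_{t-1}\|^2 .
\]
So $\wt\cM-\cM$ has bracket $\prec n^{-2c_0}+\beta^2/(nM)$ and increments $\prec\beta/n$. Altogether,
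\[
Z[\delta]-Z[\wt\delta]\prec\frac{\beta\beta_1}{n\sqrt M}+n^{-c_0}+\frac{\beta}{\sqrt{nM}}+\frac\beta n=(\epsilon_n+\sqrt\Lambda)(2\epsilon_n+n^{-c_0}\sqrt\Lambda)+n^{-c_0},
\]
where $\epsilon_n=M^{-1/4}+M^{1/4}n^{-1/2}$ is polynomially small.
\end{proof}

\section{Proofs of the main results}

\subsection{Upper bounds - Proof of Proposition \ref{PropTests}}
\label{SecUpper}

Let $Y_t=\Gamma_n^{-1/2}\Phi_{t-1}$, so that
\[
Z_n(\theta+\Gamma_n^{-1/2}v)=Z[v^TY].
\]
By Proposition \ref{PropDesign}, with probability tending to one the ellipsoid defining $Z_n^*$ contains $\theta$ and corresponds to vectors $v$ with $|v|\leq\ln n$.

We have $\sum_t\dE|Y_t|^2\lesssim1$. By \eqref{Norm}, $\sum_{j<n'}|\psi_j|^2\leq|b|_\theta^2/(n-n')$, and the Marcinkiewicz-Zygmund inequality gives $\dE|Y_t|^\nu\lesssim(n^{-1}\ln n)^{\nu/2}$ for $t\leq n'$. Since $\nu>2$, for every small enough $c_0$ we have, with probability tending to one,
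\[
\max_{t\leq n'}|Y_t|\leq n^{-2c_0}\qquad\text{and}\qquad\sum_{t\leq n'}|Y_t|^2\leq\ln n .
\]
We replace $Y_t$ by $0$ from the first time at which one of these bounds fails. Then $v^TY$ is admissible for all $|v|\leq\ln n$.

Directly from \eqref{Stat}, $|Z[\delta]-Z[\wt\delta]|\lesssim n^5\max_t|\delta_t-\wt\delta_t|$. Applying Lemma \ref{LemShift}(b) to the pairs of an $n^{-10}$-net, we thus obtain, with $r_n=n^{1/2-2c_0}/M$,
\begin{equation}
\label{Modulus}
\sup\big\{|Z[v^TY]-Z[\wt v^TY]|:\ |v|,|\wt v|\leq\ln n,\ |v-\wt v|\leq r_n\big\}\prec n^{-c}(1+\Lambda).
\end{equation}

Let $\cU\subset\dR^p$ be the real spectral subspace of the roots of modulus at least $1+\eta$. Its dimension is at least $p-q$. Lemma \ref{LemRec}(b) with $J=n'$ and $m=\lfloor(n-n')/(2p)\rfloor$ gives
\[
\sum_{t\leq n'}\dE(b^T\Phi_{t-1})^2\lesssim n\,e^{-cn/\ln n}\,|b|_\theta^2\qquad(b\in\cU).
\]
Consequently, up to a uniform error $o_\dP(1)$ in $Z[v^TY]$, we may replace $v$ by its projection onto the orthogonal complement of $\Gamma_n^{1/2}\cU$. This complement is deterministic and has dimension at most $q$.

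(i) If $s>3/4$, then $r_n\geq\ln n$ for small $c_0$. If $q=0$, the complement is $\{0\}$. In both cases, $Z_n(\hT)=Z[0]+o_\dP(1+\Lambda)$. Under $\cH_0$, Lemma \ref{LemIID} concludes. Under $\cH_1$, we may assume along a subsequence that $\Lambda$ is bounded or tends to infinity. In the first case, $Z_n(\hT)-\fm(g)$ is asymptotically standard normal and $\liminf\fm(g)\geq u$ by \eqref{Signal}. In the second, Lemma \ref{LemIID} and \eqref{Signal} show that $Z_n(\hT)\to+\infty$ in probability.

(ii) In dimension at most $q$, the ball of radius $\ln n$ has an $r_n$-net with at most
\[
(1+2r_n^{-1}\ln n)^q=n^{\tau^*/2+2qc_0+o(1)}
\]
points. Choose $c_0$ with $4qc_0<\tau_1-\tau^*$. By \eqref{Modulus}, Lemma \ref{LemShift}(a) and a union bound, the error of the first kind tends to zero. Under $\cH_1$, with probability tending to one, $Z_n^*\geq Z[0]=(1+o_\dP(1))\,\fm(g)$, and $\fm(g)\geq(1+o(1))\sqrt{\tau\ln n}$. This proves Proposition \ref{PropTests}.

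The upper bound in Theorem \ref{ThmFree} follows by taking $z>z_\alpha$ and letting $z$ decrease to $z_\alpha$. The upper bounds in Theorem \ref{ThmRough} follow from (ii) and from the trivial test $\Psi=\alpha$.

\subsection{Lower bound for an observed noise - Proof of Theorem \ref{ThmFree}}
\label{SecLowFree}

We first describe the prior, which also serves in the next section. Fix a small $\epsilon>0$. From now on, $M$, $w_j$, $u_n$ and $Z_n$ are built from $\rho=(1+\epsilon)\rho_n$ and $(1-\epsilon)L$. This multiplies the limits $u$ and $\tau$ by $1+O(\epsilon)$, and we keep their names. Let
\[
g=\sum_j\xi_ja_je_j,\qquad a_j^2=\frac{\rho^2w_j}{\sum_kw_k},\qquad a=\max_ja_j,
\]
where the $\xi_j$ are independent symmetric signs. By \eqref{Riemann}, $\sum_j|j|^{2s}a_j^2\to(1-\epsilon)^2L^2$ and
\begin{equation}
\label{Prior}
\|g\|=\rho\asymp a\sqrt M,\qquad a^2\sqrt M\asymp\frac{u_n}n,\qquad\fm(g)\sim u_n,\qquad\frac{n^2}2\sum_ja_j^4\sim u_n^2 .
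\end{equation}
By Hoeffding's inequality on a fine grid, $\|g\|_\infty\leq\rho\ln n$ except with negligible probability. We condition the prior on this event, which multiplies upper bounds on expectations of nonnegative variables by $1+o(1)$ at most. The expectation under the prior is denoted by $\mathbf E$. For two independent draws and $k=1,2$,
\begin{equation}
\label{Second}
\mathbf E\big[(1+\langle g,\wt g\rangle)^{kn}\big]\leq(1+o(1))\prod_j\cosh(kna_j^2)\leq\exp\big((1+o(1))k^2u_n^2\big).
\end{equation}

The density $f_g$ has mean $\langle g,F_0^{-1}\rangle$, which need not vanish. As $F_0^{-1}$ is strictly increasing, $\langle e_{-1},F_0^{-1}\rangle\neq0$. So $g^\circ=g-xe_{-1}$ has a centered density for some $x$ with $\mathbf E[x^2]\lesssim a^2=o(1/n)$. With prior probability tending to one, $g^\circ\in\cG(\rho_n)$ and the Kullback divergence between $\dP_{\theta,g^\circ}$ and $\dP_{\theta,g}$ is $O(nx^2)=o(1)$, whatever $\theta$. Hence it suffices to bound the average power under the prior on $g$.

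Assume now that $u_n\to u$. Let $\cL=\mathbf E[\mathrm d\dP_{\theta_0,g}/\mathrm d\dP_{\theta_0,0}]$ and $Z=Z_n(\theta_0)$, and write $\dP_0$, $\dE_0$ for $\dP_{\theta_0,0}$, $\dE_{\theta_0,0}$. By \eqref{Second}, $\dE_0[\cL^2]\leq e^{u^2}+o(1)$. By Lemma \ref{LemIID}, $Z$ converges in distribution to $\cN$ under $\dP_0$ and to $\cN+u$ under the mixture. Let $k_T(z)=\min(T,e^{uz-u^2/2})$. Expanding the square gives
\[
\limsup_n\dE_0(\cL-k_T(Z))^2\leq\dE\big(e^{u\cN-u^2/2}-k_T(\cN)\big)^2,
\]
which vanishes as $T\to\infty$. If $\dE_0[\Psi]\leq\alpha$, then
\[
\dE_0[\Psi k_T(Z)]\leq\dE_0(k_T(Z)-k_T(z_\alpha))_++\alpha k_T(z_\alpha)\longrightarrow\dE[k_T(\cN)\ind_{\{\cN>z_\alpha\}}].
\]
The limit is at most $\dP(\cN>z_\alpha-u)$, so the same bound holds for the upper limit of the average power $\dE_0[\Psi\cL]$. Letting $\epsilon\to0$ completes the proof of Theorem \ref{ThmFree}.

\subsection{Lower bound in the rough case - Proof of Theorem \ref{ThmRough}}
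\label{SecLowRough}

Take $\epsilon$ so small that we still have $\tau<\tau^*$, and fix $\zeta>0$ with $(4q+4)\zeta<\tau^*-\tau$. The sequences $\psi_j(b)$ now refer to $\theta_0$. The real spectral subspace of the non-explosive roots of $\theta_0$ has dimension $q$. In its ball $\{|b|_{\theta_0}\leq n^{-\zeta}\}$, choose a maximal set $\mathcal B$ of points at mutual distances at least $n^{1/2+\zeta}/M$. By comparison of volumes, its cardinality $N$ satisfies
\begin{equation}
\label{Card}
N\geq(Mn^{-1/2-2\zeta})^q=n^{\tau^*/2-2q\zeta+o(1)} .
\end{equation}
Let $\overline\dP_b=\mathbf E[\dP_{\theta_0+b,g}]$. Since $\theta_0+\mathcal B\subset\Theta_n^{\rm loc}$, it suffices to prove that
\begin{equation}
\label{Goal}
\Big\|\frac1N\sum_{b\in\mathcal B}\overline\dP_b-\dP_0\Big\|_{\rm TV}\longrightarrow0 .
\end{equation}
All estimates below are uniform over $\mathcal B$. We take as observations $y_t=X_t-\theta_0^T\Phi_{t-1}$, which are i.i.d. with density $f_0$ under $\dP_0$, and we set
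\[
\delta_t=\delta_t(b)=b^T\Phi_{t-1}=\sum_{j=0}^{t-2}\psi_j(b)\,y_{t-1-j}.
\]
Under $\overline\dP_b$, we have $y_t=\veps_t+\delta_t$. Lemma \ref{LemRec}(a) gives $\sum_{j<n}|\psi_j|\lesssim n^{-\zeta}$, so Young's inequality yields $\sum_t\delta_t^2\leq4\sum_t(\sum_j\psi_j\veps_{t-1-j})^2$ for large $n$. The squared mean of the noise has prior expectation $O(a^2)=o(1/n)$. The last sum thus has expectation $O(n^{-2\zeta})$, and
\begin{equation}
\label{SmallShift}
\overline\dP_b\Big(\sum_{t\leq n}\delta_t^2>n^{-\zeta}\Big)\longrightarrow0 .
\end{equation}

We need three lemmas. The first one measures the evidence available at a single value of the parameter.

\begin{lem}
\label{LemRare}
If the events $E_n$ satisfy $\dP_0(E_n)\leq n^{-\tau/2-\zeta}$, then $\overline\dP_b(E_n)\to0$.
\end{lem}
\begin{proof}
Let $\theta=\theta_0+b$. By \eqref{Taylor},
\[
\ln\frac{\mathrm d\dP_{\theta,0}}{\mathrm d\dP_0}=-\sum_t\delta_t\varphi(\veps_t)+O\Big(\sum_t\delta_t^2\Big).
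\]
Under $\dP_{\theta,g}$, the variable $\varphi(\veps_t)$ has bounded variance and mean $\langle g,\varphi\circ F_0^{-1}\rangle$, which is $O(a)$ in prior probability. By \eqref{SmallShift}, the logarithm is $o_\dP(1)$ under $\overline\dP_b$. After removing from $E_n$ an event of $\overline\dP_b$-probability $o(1)$, we may thus assume that $\dP_{\theta,0}(E_n)\leq2n^{-\tau/2-\zeta}$.

Fix $0<x<\min(1,\zeta/\tau)$ and let $A_n=\{Z_n(\theta)\leq(1+x)u_n\}$. By Lemma \ref{LemIID}, $\overline\dP_b(A_n)\to1$. By the Cauchy-Schwarz inequality, $\overline\dP_b(E_n\cap A_n)^2\leq J_n\,\dP_{\theta,0}(E_n)$, where
\[
J_n=\dE_{\theta,0}\Big[\Big(\frac{\mathrm d\overline\dP_b}{\mathrm d\dP_{\theta,0}}\Big)^2\ind_{A_n}\Big]=\mathbf E\big[(1+\langle g,\wt g\rangle)^n\,\dP_{\theta,\gamma}(A_n)\big]
\]
and $1+\gamma=(1+g)(1+\wt g)/(1+\langle g,\wt g\rangle)$. We have $\|\gamma\|_\infty\to0$ and $\|\gamma-g-\wt g\|=o(\rho)$. By Hoeffding's inequality, $|\sum_jw_jg_j\wt g_j|\leq\rho^2/\ln n$ except on a set of pairs of negligible probability. By \eqref{Second} with $k=2$, that set contributes a negligible amount to $J_n$. For the other pairs, $\fm(\gamma)\sim2u_n$, so that Lemma \ref{LemIID} and \eqref{Tail} give
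\[
\dP_{\theta,\gamma}(A_n)\leq\exp\big(-(1-x+o(1))^2u_n^2/2\big).
\]
By \eqref{Second} with $k=1$, $J_n\leq n^{\tau/2+x\tau+o(1)}$, and $J_n\,\dP_{\theta,0}(E_n)\to0$.
\end{proof}

Under $\dP_{\theta_0+b,g}$, the conditional density of $y_t$ is $f_0(y-\delta_t)(1+G(y-\delta_t))$, with $G=g\circ F_0$. The second lemma removes the shift from the smooth factor. Let
\[
G_\delta(y)=G(y-\delta)-\int_\dR G(x-\delta)f_0(x)\dd x\quad\text{if }|\delta|\leq n^{-\zeta/2},
\]
let $G_\delta=0$ otherwise, and define
\[
\cL_{b,g}=\ind_{\{\max_t|\delta_t|\leq n^{-\zeta/2}\}}\prod_{t=1}^n\big(1+G_{\delta_t}(y_t)\big),\qquad\cL_b=\mathbf E[\cL_{b,g}].
\]

\begin{lem}
\label{LemProxy}
We have $\dE_0[\cL_b]\leq1$, and the total variation distance between $\cL_b\cdot\dP_0$ and $\overline\dP_b$ tends to zero.
\end{lem}
\begin{proof}
Without the indicator, $\cL_{b,g}$ is the density of the law $\mathbb Q$ under which $y_t$ has conditional density $f_0(1+G_{\delta_t})\geq f_0/2$. This gives the first claim. For $|\delta|\leq n^{-\zeta/2}$, the true conditional density differs from that of $\mathbb Q$ by
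\[
(f_0(y-\delta)-f_0(y))(1+G(y-\delta))+f_0(y)\int_\dR G(x-\delta)(f_0(x)-f_0(x-\delta))\dd x .
\]
By \eqref{Chi}, their chi-square divergence is $O(\delta^2)$. Consider the law that uses the true transitions as long as $\sum_{k\leq t}\delta_k^2\leq n^{-\zeta}$, and those of $\mathbb Q$ afterwards. Its Kullback divergence from $\mathbb Q$ is $O(n^{-\zeta})$ by the chain rule. It coincides with $\dP_{\theta_0+b,g}$ on $\{\sum_t\delta_t^2\leq n^{-\zeta}\}$, where the indicator equals one. We conclude by Pinsker's inequality and \eqref{SmallShift}.
\end{proof}

\begin{lem}
\label{LemDecor}
For distinct $b,\wt b\in\mathcal B$, we have $\dE_0[\cL_b\cL_{\wt b}]\leq1+o(1)$.
\end{lem}
\begin{proof}
For a pair $(g,\wt g)$, let
\[
\Upsilon(\delta,\wt\delta)=\int_\dR G_\delta\,\wt G_{\wt\delta}\,f_0,\qquad\wt\delta_t=\delta_t(\wt b),\qquad\Upsilon_t=\Upsilon(\delta_t,\wt\delta_t).
\]
Let $\dE^\sharp$ be the expectation under the law for which $y_t$ has conditional density
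\[
f_t^\sharp=f_0\,(1+G_{\delta_t})(1+\wt G_{\wt\delta_t})/(1+\Upsilon_t).
\]
If $I$ is the indicator that all $|\delta_t|$ and $|\wt\delta_t|$ are at most $n^{-\zeta/2}$, then
\begin{equation}
\label{Tilt}
\dE_0[\cL_{b,g}\cL_{\wt b,\wt g}]=\dE^\sharp\Big[I\prod_t(1+\Upsilon_t)\Big]\leq\dE^\sharp\Big[I\exp\sum_t\Upsilon_t\Big].
\end{equation}
We will see that $\Upsilon_t$ is close to a rapidly oscillating function of $\Delta_t=\delta_t-\wt\delta_t$, and that these oscillations average out, even though the tilted law depends on $(g,\wt g)$.

\emph{Step 1: a time scale.} Write $\psi_j=\psi_j(b-\wt b)$, and fix $\kappa>0$ with $2\kappa<\zeta$ and $2\kappa<\mu(\frac14-\frac1{2\nu})$. Let $m$ be the first integer such that
\begin{equation}
\label{DefM}
\sum_{j<m}\psi_j^2\geq n^{2\kappa}/M^2 .
\end{equation}
The separation of $\mathcal B$ gives $\sum_{j<n}\psi_j^2\geq n^{2\zeta}/M^2$, so Lemma \ref{LemRec}(a) shows that $m\leq\lceil n^{1-\zeta/(2p)}\rceil$ for large $n$. Let $(y_j^*)$ be i.i.d. with density $f_0$ and independent of everything else. The density $\varpi$ of $\sum_{j<m}\psi_jy_j^*$ does not depend on $(g,\wt g)$, has a bounded second moment, and satisfies $\|\varpi\|_\infty\lesssim Mn^{-\kappa}$.

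\emph{Step 2: good pairs.} Let $\ell=\ln^4n$ and $\vartheta=a^2\sqrt M\ell$, so that $n\vartheta\lesssim\ln^5n$ by \eqref{Prior}. Set $h=G\sqrt{f_0}$, $\wt h=\wt G\sqrt{f_0}$ and
\[
\Xi(x)=\int_\dR h(y)\,\wt h(y+x)\dd y .
\]
We call $(g,\wt g)$ \emph{good} if, for all $x\in\dR$ and $|\delta|,|\wt\delta|\leq n^{-\zeta/2}$,
\begin{gather}
\Big|\int_{-\infty}^xG(y-\delta)f_0(y)\dd y\Big|+\Big|\int_{-\infty}^x\wt G(y-\wt\delta)f_0(y)\dd y\Big|\leq Ca\ell,\label{G1}\\
\Big|\int_{-\infty}^xG(y-\delta)\wt G(y-\wt\delta)f_0(y)\dd y\Big|+|\Xi(x)|+\frac{|\Xi'(x)|}M\leq C\vartheta,\label{G2}\\
\Big|\int_\dR G(y-\delta)\wt G(y-\wt\delta)f_0(y)\dd y-\Xi(\delta-\wt\delta)\Big|\leq Cn^{-\zeta/2}\vartheta,\label{G3}\\
\Big|\int_\dR\Xi(x+z)\varpi(z)\dd z\Big|\leq Cn^{-\kappa/3}\vartheta .\label{G4}
\end{gather}
We claim that a pair is good except with probability $n^Ce^{-c\ell}$.

The functions $h_j=(e_j\circ F_0)\sqrt{f_0}$ are orthonormal in $L^2(\dR)$. For fixed parameters, the integrals in \eqref{G1} are linear in the signs, with variance $O(a^2)$ by Bessel's inequality and \eqref{Chi}, so Hoeffding's inequality applies. After a translation, each of the other quantities has the form $\sum_{j,k}\xi_j\wt\xi_ka_ja_k\int h_jr_k$ for deterministic functions $r_k$, $|k|\leq M$. A bilinear form in independent signs exceeds $\ell$ times the Hilbert-Schmidt norm of its matrix with probability at most $2e^{-c\ell}$, by the Hanson-Wright inequality \cite{RV13}. By Bessel's inequality, this norm is here at most $a^2(\sum_k\int r_k^2)^{1/2}$.

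For the three terms of \eqref{G2}, $r_k(y)$ is respectively
\[
e_k(F_0(y+\delta-\wt\delta))\frac{f_0(y+\delta)}{\sqrt{f_0(y)}}\ind_{\{y+\delta\leq x\}},\qquad h_k(y+x),\qquad\frac{h_k'(y+x)}M,
\]
and $\int r_k^2\lesssim1$ in each case. For \eqref{G3},
\[
|r_k(y)|\leq\sqrt2\,\Big|\frac{f_0(y+\delta)}{\sqrt{f_0(y)}}-\sqrt{f_0(y+\delta-\wt\delta)}\Big|,
\]
and $\int r_k^2\lesssim n^{-\zeta}$ by \eqref{Chi}. For \eqref{G4}, $r_k(y)=\int h_k(z)\varpi(z-x-y)\dd z$, and we split this integral at $|z|=T$. By Bessel's inequality, the part $|z|\leq T$ contributes at most a multiple of $T\int\varpi^2\leq T\|\varpi\|_\infty$ to $\sum_k\int r_k^2$. By Young's inequality, the other part contributes at most a multiple of $M\int_{|z|>T}f_0\lesssim M/T^2$. The choice $T=n^{\kappa/3}$ gives $\sum_k\int r_k^2\lesssim Mn^{-2\kappa/3}$.

Thus each bound fails with probability $O(e^{-c\ell})$ for fixed parameters. All the quantities are Lipschitz in $(x,\delta,\wt\delta)$ with constant $n^C$. Since $|h|$, $|\wt h|$ and $|\wt h'|$ are at most $n^C(1+|\varphi|)\sqrt{f_0}$, Chebyshev's inequality shows that the quantities are within $n^{-10}$ of their limits at $x=\pm\infty$ once $|x|$ exceeds a large power of $n$. A union bound on a grid of polynomial size proves the claim.

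\emph{Step 3: the other pairs.} Given $\wt g$, the variable $\Upsilon(\delta,\wt\delta)=\int G(y-\delta)\wt G_{\wt\delta}(y)f_0(y)\dd y$ is linear in the signs $\xi_j$, with variance at most $Ca^2\rho^2\ln^2n\lesssim n^{-2}\ln^3n$. Hoeffding's lemma on the same grid gives
\[
\mathbf E\exp(2n\sup|\Upsilon|)\leq\exp(C\ln^3n).
\]
By \eqref{Tilt} and the Cauchy-Schwarz inequality, the pairs that are not good contribute $o(1)$ to $\dE_0[\cL_b\cL_{\wt b}]$. We now fix a good pair. When $I=1$, \eqref{G1} and \eqref{G3} give
\[
|\Upsilon_t-\Xi(\Delta_t)|\lesssim a^2\ell^2+n^{-\zeta/2}\vartheta=o(1/n).
\]
It remains to prove that $\dE^\sharp\exp\sum_t\Xi(\Delta_t)\leq1+o(1)$.

\emph{Step 4: averaging under the tilted law.} We have $|f_t^\sharp-f_0|\lesssim\rho\ell f_0$. By \eqref{G1} and \eqref{G2}, the distribution functions of $f_t^\sharp$ and $f_0$ differ by $O(a\ell)$. Their Wasserstein distance of order one is therefore at most a multiple of
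\[
\int_\dR\min(a\ell,\rho\ell|x|^{-\nu})\dd x\lesssim a\ell M^{1/(2\nu)}\lesssim n^{-1/2-2\kappa},
\]
by \eqref{Prior} and the choice of $\kappa$. These bounds hold whatever the past.

For $t>m$, the variable $\Delta_t$ is the sum of $\sum_{j<m}\psi_jy_{t-1-j}$ and of an $\cF_{t-1-m}$-measurable term. In $\dE^\sharp[\Xi(\Delta_t)\,|\,\cF_{t-1-m}]$, we replace $y_{t-1-j}$ by $y_j^*$, successively for $j=0,\ldots,m-1$, as in Lindeberg's method. At step $j$ we condition on $\cF_{t-2-j}$ and on the starred variables already introduced, which fixes all the other terms.

For $j\leq m-2$ we use the Wasserstein bound and $\|\Xi'\|_\infty\lesssim M\vartheta$. The minimality of $m$ in \eqref{DefM} gives $\sum_{j\leq m-2}|\psi_j|\leq n^{1/2+\kappa}/M$, so these steps cost $O(n^{-\kappa}\vartheta)$ in total. The coefficient $\psi_{m-1}$ may be much larger. For that single step we use the total variation bound, at a cost $O(\rho\ell\vartheta)$. After all the replacements, \eqref{G4} applies. Hence, surely,
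\begin{equation}
\label{CondMean}
\big|\dE^\sharp[\Xi(\Delta_t)\,|\,\cF_{t-1-m}]\big|\lesssim(n^{-\kappa/3}+\rho\ell)\,\vartheta=o(1/n).
\end{equation}

The terms with $t\leq m$ add up to $O(m\vartheta)=o(1)$. For $t>m$, let $\Xi_t$ be $\Xi(\Delta_t)$ minus the conditional expectation in \eqref{CondMean}. It is $\cF_{t-1}$-measurable. Along each residue class modulo $m$, the $\Xi_t$ are thus martingale differences bounded by $C\vartheta$. H\"older's inequality over the $m$ classes and Hoeffding's lemma give
\[
\dE^\sharp\exp\sum_{t>m}\Xi_t\leq\exp(Cmn\vartheta^2)=1+o(1),
\]
because $m/n$ is polynomially small and $n\vartheta\lesssim\ln^5n$. The lemma is proved.
\end{proof}

We can now establish \eqref{Goal}. Let
\[
\cL^*=\frac1N\sum_{b\in\mathcal B}\cL_b\,\ind_{\{\cL_b\leq Nn^{-\zeta}\}} .
\]
By Markov's inequality, \eqref{Card} and the choice of $\zeta$, for large $n$,
\[
\dP_0(\cL_b>Nn^{-\zeta})\leq n^\zeta/N\leq n^{-\tau/2-\zeta}.
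\]
Lemmas \ref{LemRare} and \ref{LemProxy} then show that $\cL^*\cdot\dP_0$ is within $o(1)$ of $N^{-1}\sum_b\overline\dP_b$ in total variation. In particular, $\dE_0[\cL^*]\to1$. In $\dE_0[(\cL^*)^2]$, the diagonal terms contribute at most $n^{-\zeta}$ thanks to the truncation, and the others at most $1+o(1)$ by Lemma \ref{LemDecor}. Therefore $\dE_0(\cL^*-1)^2\to0$, and \eqref{Goal} follows. Every test of level $\alpha$ at $\theta_0$ thus has average power at most $\alpha+o(1)$, which ends the proof of Theorem \ref{ThmRough}.

\end{document}
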